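# A Short Convergence Proof for Distributed Gradient-Based Temporal Difference Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give an elementary proof of the weak convergence theorems of Stanković, Beko, Ilić and Stanković for two consensus-based GTD2(λ) algorithms with a small constant step size. The setting is theirs: finite off-policy Markov chains, a random strongly connected network that is independent of the data and has limiting mean weights, and tight iterates. The state of the network is obtained by multiplying random matrices, and a first-order expansion shows that their product approaches a matrix exponential. The convergence theorems then reduce to linear algebra. All the required properties of the eligibility traces and of the network are proved here. Unbounded traces and singular mean matrices are allowed. When the auxiliary variables take part in the consensus, their updates must carry the agents' weights, as they do in the original mean equation. An example shows that this condition cannot be omitted.**

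## I. Introduction

Gradient temporal difference (TD) algorithms evaluate a target policy from data generated by another policy [1], [2]. In their distributed versions, several agents follow different behavior policies and combine their estimates by consensus [3], [4]. Stanković, Beko, Ilić and Stanković [5] compare two such algorithms. AlgA averages only the value function parameters, while AlgB also averages the auxiliary variables. Their main results identify the sets near which the iterates stay as the step size tends to zero.

The proofs in [4], [5] rest on two substantial theories. One is the ergodic theory of the state-trace process, a weak Feller chain on a noncompact space [2], [6]. The other is the weak convergence theory of distributed stochastic approximation [7], which uses tightness in path space, Skorokhod representation and a martingale characterization of the limit. Other analyses concern different settings. The distributed bounds in [8] require bounded coefficients and a Hurwitz mean matrix, and the almost sure result in [9] treats one agent with decreasing step sizes.

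Our proof uses neither theory. Since the algorithms are affine, it suffices to study their transition matrices, which do not depend on the iterates. We find the limit of these matrices by the argument that proves Lie's product formula: expand to first order on a short block, then multiply the blocks. This one estimate gives both agreement between the agents and their mean dynamics. The only ergodic theorem we use is the law of large numbers for a finite Markov chain with one recurrent class.

Exponential limits of random products go back at least to Kurtz [10]. The closest elementary result is that of Emme and Hubert [11], who expand products without consensus factors. Products interleaved with a fixed contraction are known as Zeno products; see, e.g., [12]. We also borrow trace coupling and truncation from Yu and coauthors [6], [13], the classical contraction argument for consensus [7], [14], and the weighted quadratic form of [2], [5]. Our contribution is a product formula for random consensus factors and the short, complete proof to which it leads.

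Section II defines the algorithms. Section III contains the proofs. Section IV discusses the assumptions, including a correction to the printed form of AlgB.

## II. Distributed Gradient Temporal Difference Algorithms

### A. Problem Formulation

Let $\mathcal S$ be a finite state space. The target policy has transition matrix $P$, and the behavior policy of agent $i=1,\dots,N$ has transition matrix $P^{(i)}$. Let $\Gamma$ be the diagonal matrix of discount factors $\gamma(s)\in[0,1]$, and let $\Phi$ have rows $\phi(s)^T$, where $\phi(s)\in\mathbb R^p$. Assumptions are numbered as in [5].

**(A1)** The matrix $I-P\Gamma$ is invertible. Each $P^{(i)}$ is irreducible, and $P_{ss'}=0$ whenever $P^{(i)}_{ss'}=0$.

Let $\Xi_i$ be the diagonal matrix of the invariant probabilities of $P^{(i)}$. It is positive definite.

Agent $i$ observes states $S_i(n)$ and rewards $R_i(n)$, modeled as in [2]. Given its past observations, the next state is drawn according to $P^{(i)}$. The reward is then drawn from a law determined by the transition $(s,s')$, with mean $r(s,s')$ and finite variance. Put $r_\pi(s)=\sum_{s'}P_{ss'}r(s,s')$.

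Write $\phi_i(n)=\phi(S_i(n))$ and $\gamma_i(n)=\gamma(S_i(n))$. Let $\rho_i(n)$ be the ratio $P_{ss'}/P^{(i)}_{ss'}$ at $(s,s')=(S_i(n),S_i(n+1))$. This is the ratio of [2], [4]; its reciprocal in [5] is a misprint. The eligibility traces, with fixed initial values, and the TD terms are

$$e_i(n)=\ell_i(n)e_i(n-1)+\phi_i(n),\qquad \ell_i(n)=\lambda_i(n)\gamma_i(n)\rho_i(n-1),\tag{1}$$

$$\delta_i(v;n)=\rho_i(n)\big[R_i(n+1)+\gamma_i(n+1)v(S_i(n+1))-v(S_i(n))\big].$$

The parameters $\lambda_i(n)\in[0,1]$ are specified in Section III-A.

### B. Definition of the Algorithms

Set

$$\begin{aligned}
\hat G_i(n)&=\rho_i(n)e_i(n)\big[\gamma_i(n+1)\phi_i(n+1)-\phi_i(n)\big]^T,\\
\hat b_i(n)&=\rho_i(n)R_i(n+1)e_i(n),\qquad \hat H_i(n)=\phi_i(n)\phi_i(n)^T,
\end{aligned}$$

so that $e_i(n)\delta_i(\Phi\theta;n)=\hat G_i(n)\theta+\hat b_i(n)$. With step size $\alpha>0$ and weights $q_i>0$, the local updates are

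$$\begin{aligned}
\theta_i'(n)&=\theta_i(n)-\alpha q_i\hat G_i(n)^Tw_i(n),\\
w_i'(n)&=w_i(n)+\alpha\kappa_i\big[\hat G_i(n)\theta_i(n)+\hat b_i(n)-\hat H_i(n)w_i(n)\big].
\end{aligned}\tag{2}$$

The agents then communicate through a random row-stochastic matrix $A(n)=[a_{ij}(n)]$. Both algorithms set $\theta_i(n+1)=\sum_ja_{ij}(n)\theta_j'(n)$. They treat the auxiliary variables as follows.

- **AlgA:** $\kappa_i=1$ and $w_i(n+1)=w_i'(n)$.
- **AlgB:** $\kappa_i=\kappa q_i$ for some $\kappa>0$, and $w_i(n+1)=\sum_ja_{ij}(n)w_j'(n)$.

For AlgB, the recursion printed in [5, eq. (8)] has $\kappa_i=1$, whereas the mean equation analyzed in [5, eq. (25)] has $\kappa_i=q_i$. Our definition includes the latter for all weights and the former for equal weights. With unequal weights, the printed recursion can have a limit different from the stated one (Section IV).

## III. Convergence Analysis

Throughout, $|\cdot|$ is the maximum norm or the matrix norm it induces, and $c$ denotes constants that may change from line to line. A random sequence $u(k)$ *averages to* $\bar u$ if

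$$\lim_{m\to\infty}\ \sup_{n\ge0}\ E\Big|\frac1m\sum_{k=n}^{n+m-1}u(k)-\bar u\Big|=0.$$

### A. Prerequisites

Here we consider one agent and usually omit its index.

*1) Choice of λ-parameters:* Let $\lambda(n)=\lambda(y(n),e(n-1))$, where $y(n)=f(y(n-1),S(n))$ is a memory state. We use two of the standing conditions of [2], [6], to which [5] refers:

- The chain $Y(n)=(S(n),y(n))$ is finite and has one recurrent class.
- In some norm $\|\cdot\|$, all the maps $e\mapsto\lambda(y,e)e$ are nonexpansive.

State-dependent parameters satisfy both conditions with $y(n)=S(n)$. Thus the two cases of [5] are treated together.

*2) The state-trace process:* Two solutions of (1) along the same path of $Y$ satisfy

$$\|e(n)-\tilde e(n)\|\le\|e(k)-\tilde e(k)\|\prod_{j=k+1}^n\gamma(j)\rho(j-1).\tag{3}$$

Given the observations up to time $k$, the mean of this product is a row sum of $(P\Gamma)^{n-k}$. The spectral radius of the substochastic matrix $P\Gamma$ is one of its eigenvalues, so it is less than 1 by (A1). The conditional mean is therefore at most $c\nu^{n-k}$ for some $\nu<1$. Iterating $\|e(n)\|\le\gamma(n)\rho(n-1)\|e(n-1)\|+c$ now gives $\sup_nE|e(n)|<\infty$.

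Let $e^L(n)$ be the value at time $n$ of the solution started from zero at time $n-L$. It is a fixed function of $Y(n-L),\dots,Y(n)$, and (3) gives

$$E|e(n)-e^L(n)|\le c\nu^L,\qquad n\ge L.\tag{4}$$

Let $E_*$ refer to the two-sided stationary version of $Y$ and the rewards. By (3), $E_*|e^{L+1}(n)-e^L(n)|\le c\nu^L$. Hence $e^L(n)$ converges, almost surely and in mean, to a stationary solution of (1), which satisfies (4) for all $n$. By (3) again, this stationary solution is unique.

The generalized Bellman operator $T^{(\lambda)}v=r_\pi^{(\lambda)}+P^{(\lambda)}v$ is defined as follows [2], [6]. Start $(Y,e)$ from its stationary law conditioned on $S(0)=s$, follow the target policy, and stop at each time $t\ge1$ with probability $1-\lambda(t)$. Then $(T^{(\lambda)}v)(s)$ is the expected discounted reward with terminal payoff $v$. Telescoping the terminal payoff and changing measure by the ratios $\rho$ gives

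$$(T^{(\lambda)}v-v)(s)=\sum_{t\ge0}E_*\{\ell(1)\cdots\ell(t)\,\delta(v;t)\mid S(0)=s\}.$$

For state-dependent parameters, with $\Lambda=\operatorname{diag}\{\lambda(s)\}$, this vector is $(I-P\Gamma\Lambda)^{-1}(r_\pi+P\Gamma v-v)$, in agreement with [5, eq. (11)].

Unrolling (1) gives $e(0)=\sum_{t\ge0}\ell(1-t)\cdots\ell(0)\phi(S(-t))$ for the stationary trace, with geometric convergence in mean. Multiply by $\delta(v;0)$, take expectations, and shift the $t$-th term forward by $t$. The result is

$$E_*\{e(0)\delta(v;0)\}=\Phi^T\Xi(T^{(\lambda)}v-v).$$

Consequently the stationary means of $\hat G_i,\hat b_i,\hat H_i$ are

$$G_i=\Phi^T\Xi_i(P^{(\lambda_i)}-I)\Phi,\qquad b_i=\Phi^T\Xi_ir_\pi^{(\lambda_i)},\qquad H_i=\Phi^T\Xi_i\Phi.\tag{5}$$

**Lemma 1:** Assume (A1). Let $u(n)$ be a fixed entry of $\hat G_i(n)$, $\hat b_i(n)$ or $\hat H_i(n)$, or its absolute value.

a) The sequence $u(n)$ is bounded in mean and averages to $E_*u(0)$.

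b) Let the sequence $\chi(n)\in[-1,1]$ be independent of the agent's observations. If $E\{\chi(k)\chi(l)\}\to0$ as $l-k\to\infty$, uniformly in $k$, then $\chi(n)u(n)$ averages to zero.

*Proof:* Define $u^L(n)$ by replacing $e(n)$ with $e^L(n)$. The conditional mean of $|R(n+1)|$ given the past is bounded. Hence $\sup_nE|u(n)|<\infty$, and (4) gives $E|u(n)-u^L(n)|\le c\nu^L$ for $n\ge L$, also under $E_*$. The first $L$ terms do not affect averaging. It therefore suffices to prove both limits for $u^L$ with $L$ fixed. This sequence has bounded second moments.

For a), $u^L(n)$ is a fixed function of $(Y(n-L),\dots,Y(n+1))$ plus a martingale difference of bounded variance, which comes from the reward. These windows form a finite chain with one recurrent class, so the first part averages to its stationary mean. The convergence is uniform in the starting time because there are finitely many starting states. An average of $m$ martingale differences has variance $O(1/m)$.

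For b), independence bounds the second moment of an average of $m$ consecutive terms $\chi(k)u^L(k)$ by $cm^{-2}\sum_{k,l}|E\{\chi(k)\chi(l)\}|$. This tends to zero uniformly in the starting time. ∎

### B. Global Model

Let $X^\alpha(n)$ be the column vector formed by $\theta_1(n),\dots,\theta_N(n),w_1(n),\dots,w_N(n)$. Append a last coordinate equal to 1 and call the result $x(n)$. For an $N\times N$ stochastic matrix $Q$, boldface denotes

$$\mathbf Q=\begin{cases}\operatorname{diag}\{Q\otimes I_p,\ I_{Np},\ 1\}&\text{for AlgA},\\ \operatorname{diag}\{Q\otimes I_p,\ Q\otimes I_p,\ 1\}&\text{for AlgB}.\end{cases}$$

Both algorithms take the linear form

$$x(n+1)=\mathbf A(n)\big(I+\alpha B(n)\big)x(n),\tag{6}$$

where $B(n)$ is read off from (2) and has last row zero. Let $U(l|n)$ be the product of the matrices in (6) from time $n$ to time $l-1$, so that $x(l)=U(l|n)x(n)$.

By Lemma 1a), $B(n)$ averages to the matrix $\bar B$ obtained by substituting (5). The sum of the absolute values of its entries also averages to a constant. So, for some $c_0$,

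$$\lim_{m\to\infty}\sup_n\Pr\Big\{\frac1m\sum_{k=n}^{n+m-1}|B(k)|>c_0\Big\}=0.\tag{7}$$

Let $\mathcal C$ be the *consensus subspace*. It is defined by $\theta_1=\dots=\theta_N$ and, for AlgB, also by $w_1=\dots=w_N$. Every $\mathbf Q$ has norm 1 and fixes $\mathcal C$ pointwise. If $Q$ has equal rows, the range of $\mathbf Q$ is $\mathcal C$.

### C. Communication Between the Agents

Let $\mathcal G$ be the communication digraph. Let $\mathcal F_n$ be a filtration such that $A(k)$ is $\mathcal F_n$-measurable for $k<n$. The arc $j\to i$ is *used* at time $n$ if $a_{ij}(n)>0$.

**(A2)** All diagonal entries and all nonzero entries of the matrices $A(n)$ are at least $\alpha_0>0$.

**(A3)** There are $n_0$ and $p_0>0$ such that, for all $n$, each arc of $\mathcal G$ is used during $[n,n+n_0]$ with probability at least $p_0$ given $\mathcal F_n$.

**(A4)** Every node of $\mathcal G$ can be reached from every other node.

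Put $\Psi(n|k)=A(n-1)\cdots A(k)$, with $\Psi(k|k)=I$.

**Lemma 2:** Under (A2)–(A4), $\Psi(n|k)$ converges almost surely, as $n\to\infty$, to a stochastic matrix $\Psi(k)$ with equal rows $(\psi_1(k),\dots,\psi_N(k))$. There are $\beta>0$ and a sequence $\varepsilon(t)\to0$ such that, for all $j$ and $n\ge k$,

$$E|\Psi(n|k)-\Psi(k)|\le\varepsilon(n-k),\qquad E\psi_j(k)\ge\beta.$$

*Proof:* The case $N=1$ is trivial. Otherwise, go twice around a closed walk through all nodes. The resulting walk, with $d$ arcs, leads from every node to every other. Put $D=d(n_0+1)$ and split $[n,n+D)$ into $d$ equal intervals. With probability at least $p_0^d$ given $\mathcal F_n$, the successive arcs are used in the successive intervals. On this event every entry of $\Psi(n+D|n)$ is at least $\alpha_0^D$, since following a used arc and waiting at a node both have weight at least $\alpha_0$.

Multiplication by a stochastic matrix cannot raise the maximum of a vector or lower its minimum. If all its entries are at least $a$, it multiplies their difference by at most $1-a$. Thus the intervals spanned by the $j$-th column of $\Psi(n|k)$ are nested in $n$. Their expected length is at most $(1-\beta)^{\lfloor(n-k)/D\rfloor}$, where $\beta=p_0^d\alpha_0^D$. They shrink almost surely to a point $\psi_j(k)$, and we may take $\varepsilon(t)=N(1-\beta)^{\lfloor t/D\rfloor}$. Finally, $\psi_j(k)\ge\alpha_0^D$ on the event above with $n=k$. ∎

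### D. Convergence Proofs

**(A5)** The matrices $\{A(n)\}$ are independent of the agents' observations.

**(A6)** For some constant matrix $\bar\Psi$, $E\big|E\{\Psi(n)\mid\mathcal F_k\}-\bar\Psi\big|\to0$ as $n-k\to\infty$.

**(A7)** The family $\{X^\alpha(n)\}$, indexed by $n\ge0$ and all sufficiently small $\alpha$, is tight.

By (A6), $E\Psi(n)\to\bar\Psi$. So $\bar\Psi$ is stochastic, with equal rows $(\bar\psi_1,\dots,\bar\psi_N)$ and $\bar\psi_j\ge\beta>0$. Put $C=\bar{\boldsymbol\Psi}\bar B$. The range of $C$ lies in $\mathcal C$.

*1) A product formula:*

**Lemma 3:** Assume (A1)–(A6), with any fixed gains $\kappa_i$. For $0<\tau<T$,

$$\max_{\tau\le\alpha k\le T}\big|U(n+k|n)-\exp(\alpha kC)\boldsymbol\Psi(n)\big|\longrightarrow0\tag{8}$$

in probability as $\alpha\to0$, uniformly in $n$.

*Proof:* In the expansion of $U(n+m|n)$ in powers of $\alpha$, the constant term is $\boldsymbol\Psi(n+m|n)$. The linear term is $\alpha mK(n,m)$, where

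$$K(n,m)=\frac1m\sum_{k=n}^{n+m-1}\boldsymbol\Psi(n+m|k)B(k)\boldsymbol\Psi(k|n).$$

*The linear term.* Let $\chi(k)=\psi_j(k)-\bar\psi_j$. For $k\le t\le l$, approximating $\Psi(k)$ by the $\mathcal F_t$-measurable matrix $\Psi(t|k)$ gives

$$|E\{\chi(k)\chi(l)\}|\le\varepsilon(t-k)+E\big|E\{\chi(l)\mid\mathcal F_t\}\big|.$$

With $t=\lfloor(k+l)/2\rfloor$, this tends to zero as $l-k\to\infty$, by (A6). Lemma 1b) and (A5) show that $(\boldsymbol\Psi(k)-\bar{\boldsymbol\Psi})B(k)$ averages to zero. Hence $\boldsymbol\Psi(k)B(k)$ averages to $C$.

Replace the two finite products in $K(n,m)$ by their limits $\boldsymbol\Psi(k)$ and $\boldsymbol\Psi(n)$. By (A5) and Lemma 2, the mean error is at most $cm^{-1}\sum_{t=0}^m\varepsilon(t)$. Therefore

$$\lim_{m\to\infty}\sup_nE|K(n,m)-C\boldsymbol\Psi(n)|=0.\tag{9}$$

*One block.* Fix $0<h_0<\min(1,\tau)$. Put $m=\lfloor h_0/\alpha\rfloor$ and $h=\alpha m$, so that $h_0/2\le h\le h_0$ for small $\alpha$. Call the block $[n,n+m]$ *good* if

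$$\frac1m\sum_{k=n}^{n+m-1}|B(k)|\le c_0,\qquad|\Psi(n+m|n)-\Psi(n)|\le h^2,\qquad|K(n,m)-C\boldsymbol\Psi(n)|\le h.$$

By (7), Lemma 2 and (9), its probability of being good tends to 1 as $\alpha\to0$, uniformly in $n$.

On a good block, for $n\le l\le n+m$, the terms of degree $r$ in $U(l|n)$ have total norm at most $(\alpha\sum_k|B(k)|)^r/r!\le(c_0h)^r/r!$. Hence

$$|U(l|n)|\le\exp(c_0h),\qquad U(l|n)=\boldsymbol\Psi(l|n)+O(h),\tag{10}$$

$$U(n+m|n)=\exp(hC)\boldsymbol\Psi(n)+O(h^2).\tag{11}$$

Here and below, the implied constants depend only on $c_0$, $|C|$ and $T$.

*Multiplying the blocks.* Consider the blocks starting at $n_j=n+jm$, for $0\le j\le T/h$. There are at most $2T/h_0+1$ of them, so all are good with probability tending to 1, uniformly in $n$. Suppose they are.

The columns of $V_j=\exp(jhC)\boldsymbol\Psi(n)$ lie in $\mathcal C$, so $\mathbf QV_j=V_j$ for every stochastic $Q$. Thus (11) gives $U(n_{j+1}|n_j)V_j=V_{j+1}+O(h^2)$. The errors $\Delta_j=|U(n_j|n)-V_j|$ satisfy

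$$\Delta_1=O(h^2),\qquad\Delta_{j+1}\le\exp(c_0h)\Delta_j+O(h^2).$$

It follows that $\Delta_j=O(h)$ for $1\le j\le T/h$. Every time $l=n+k$ in (8) lies in $[n_j,n_{j+1})$ for such a $j$. By (10),

$$U(l|n)=\big(\boldsymbol\Psi(l|n_j)+O(h)\big)\big(V_j+O(h)\big)=V_j+O(h)=\exp(\alpha kC)\boldsymbol\Psi(n)+O(h).$$

Since $h\le h_0$ and $h_0$ is arbitrarily small, (8) follows. ∎

*2) AlgA:*

**Theorem 1:** Assume (A1)–(A7), with λ-parameters as in Section III-A, and let $X^\alpha(n)$ be generated by AlgA. Let $\bar\Sigma$ be the set of points $(\bar\theta,\dots,\bar\theta,\bar w_1,\dots,\bar w_N)$ such that

$$\sum_{i=1}^N\bar\psi_iq_iG_i^T\bar w_i=0,\qquad G_i\bar\theta+b_i-H_i\bar w_i=0,\quad i=1,\dots,N.\tag{12}$$

This set is nonempty. Whenever the integers $n'_\alpha$ satisfy $\alpha n'_\alpha\to\infty$ as $\alpha\to0$, there are $T_\alpha\to\infty$ such that, for every $\epsilon>0$,

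$$\lim_{\alpha\to0}\Pr\Big\{\max_{0\le k\le T_\alpha/\alpha}\operatorname{dist}\big(X^\alpha(n'_\alpha+k),\bar\Sigma\big)\ge\epsilon\Big\}=0.\tag{13}$$

*Proof: Part 1 (the mean equation).* For $x\in\mathcal C$ with last coordinate 1, the equation $\dot x=Cx$ reads

$$\dot\theta=-\sum_i\mu_iG_i^Tw_i,\qquad\dot w_i=G_i\theta+b_i-H_iw_i,\tag{14}$$

where $\mu_i=\bar\psi_iq_i>0$. Write it as $\dot z=Mz+b$, with $z=(\theta,w_1,\dots,w_N)$. On complex vectors use the inner product $\langle z,\tilde z\rangle=\theta^*\tilde\theta+\sum_i\mu_iw_i^*\tilde w_i$. Then

$$\operatorname{Re}\langle z,Mz\rangle=-\sum_i\mu_iw_i^*H_iw_i\le0.\tag{15}$$

By (5), equality forces $\Phi w_i=0$, so that $H_iw_i$, $G_i^Tw_i$ and $b_i^Tw_i$ all vanish. This has three consequences.

- If $z$ is orthogonal to the range of $M$, equality holds in (15), so $z$ is orthogonal to $b$. Hence $b$ is in the range of $M$, and (14) has an equilibrium $\bar z$.
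- If $Mz=\sigma z$ with $\sigma\ne0$ purely imaginary, equality holds again. The first block row gives $\sigma\theta=0$, and the others then give $\sigma w_i=0$. So $M$ has no such eigenvalue.
- By (15), $\exp(tM)$ is bounded for $t\ge0$. So no eigenvalue has positive real part, and zero has no nontrivial Jordan block.

Thus $\exp(tM)$ converges as $t\to\infty$. Every solution $\bar z+\exp(tM)(z(0)-\bar z)$ of (14) converges, necessarily to an equilibrium.

The vectors in $\mathcal C$ with last coordinate 1 span $\mathcal C$. Hence the restriction of $\exp(tC)$ to $\mathcal C$ converges in norm, and its limit maps these vectors into $\bar\Sigma\times\{1\}$. For all such $x$,

$$\operatorname{dist}\big(\exp(tC)x,\ \bar\Sigma\times\{1\}\big)\le\eta(\tau)|x|,\qquad t\ge\tau,\tag{16}$$

where $\eta(\tau)\to0$ as $\tau\to\infty$.

*Part 2 (the iterates).* Fix $T,\tau>0$. Let $n=n'_\alpha-\lceil\tau/\alpha\rceil$, which is nonnegative for small $\alpha$. Let $\Delta^\alpha$ be the maximum in (8) with upper endpoint $\tau+T+1$. Applying (16) to $\boldsymbol\Psi(n)x(n)$ gives, for small $\alpha$,

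$$\max_{0\le k\le T/\alpha}\operatorname{dist}\big(X^\alpha(n'_\alpha+k),\bar\Sigma\big)\le\big(\Delta^\alpha+\eta(\tau)\big)|x(n)|.$$

The factor $|x(n)|$ is tight by (A7), uniformly in $\tau$, and $\Delta^\alpha\to0$ in probability by Lemma 3. Letting $\alpha\to0$ and then $\tau\to\infty$ proves (13) with any fixed $T$ in place of $T_\alpha$.

Finally, choose $\alpha_1>\alpha_2>\cdots$ tending to zero so that the probability with $T=j$ and $\epsilon=1/j$ is at most $1/j$ for all $\alpha\le\alpha_j$. Set $T_\alpha=j$ for $\alpha_{j+1}<\alpha\le\alpha_j$. ∎

*3) AlgB:*

**Theorem 2:** Assume (A1)–(A7), with λ-parameters as in Section III-A, and let $X^\alpha(n)$ be generated by AlgB, with $\kappa_i=\kappa q_i$. Put $(\bar G,\bar b,\bar H)=\sum_i\bar\psi_iq_i(G_i,b_i,H_i)$. The conclusions of Theorem 1 hold with $\bar\Sigma$ the set of points $(\bar\theta,\dots,\bar\theta,\bar w,\dots,\bar w)$ such that

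$$\bar G^T\bar w=0,\qquad\bar G\bar\theta+\bar b-\bar H\bar w=0.\tag{17}$$

*Proof:* The mean equation is now

$$\dot\theta=-\bar G^Tw,\qquad\dot w=\kappa(\bar G\theta+\bar b-\bar Hw).$$

This is (14) with a single auxiliary variable, coefficients $\kappa(\bar G,\bar b,\bar H)$ and $\mu=1/\kappa$. As before, $w^*\bar Hw=0$ forces $\Phi w=0$, so that $\bar Hw$, $\bar G^Tw$ and $\bar b^Tw$ vanish. Both parts of the preceding proof apply unchanged. ∎

## IV. Discussion

The proof uses only first moments of the traces. This matters because off-policy traces can have unbounded variance [13]. Tightness is used once, in Part 2 of the proof of Theorem 1. Assumption (A7) makes explicit the uniformity in $\alpha$ that is implicit in [5]. Some uniformity is necessary, since the initial iterates may depend on $\alpha$.

We did not need the condition in [5] that $w_i(0)$ and $e_i(0)$ lie in $\operatorname{span}\{\phi(\mathcal S)\}$. If it holds, all $w_i(n)$ remain in that span. Orthogonal projection of the auxiliary variables onto the span preserves (12) and (17). The theorems then also hold with the auxiliary components of $\bar\Sigma$ restricted to the span.

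It remains to show that the condition on $\kappa_i$ in Theorem 2 cannot be dropped. Take two independent agents with

$$\mathcal S=\{0,1\},\quad\phi\equiv1,\quad\gamma\equiv0,\quad R_i(n+1)=S_i(n),\quad(q_1,q_2)=(1,3).$$

Let all entries of $P$ and $A(n)$ be $1/2$, and let both rows of $P^{(i)}$ be $(1-i/3,\ i/3)$. Then $G_i=-1$, $H_i=1$ and $b_i=i/3$. The only solution of (17) is $(\bar\theta,\bar w)=(7/12,0)$.

Now apply consensus to both variables with $\kappa_1=\kappa_2=1$, starting from zero iterates and $e_i(0)=1$. The mean equation is

$$\dot\theta=2w,\qquad\dot w=\tfrac12-\theta-w.$$

Its matrix is Hurwitz and its equilibrium is $(1/2,0)$.

Assumptions (A1)–(A6) are immediate. To check (A7), note that the agents share a vector $z(n)=(\theta(n),w(n))$ satisfying

$$z(n+1)=(I+\alpha\hat M(n))z(n)+\alpha\hat c(n)$$

with bounded coefficients. The matrix $\hat M(n)$ depends only on the states at time $n+1$, so it is independent of $z(n)$. Its mean is the Hurwitz matrix above. Let $s(n)$ be the root mean square of $z(n)$ in a quadratic Lyapunov norm for that matrix. For small $\alpha$, Minkowski's inequality gives $s(n+1)\le(1-c_1\alpha)s(n)+c_2\alpha$ with $c_1>0$. Hence $s(n)\le c_2/c_1$, and (A7) holds.

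Lemma 3 and Part 2 of the proof of Theorem 1 now show that the iterates concentrate at $(1/2,0)$. Thus [5, Theorem 2] fails for the recursion as printed. It holds for the recursion that corresponds to its mean equation.

## V. Conclusion

Under the assumptions of [5], with the weights in AlgB placed as in its mean equation, both convergence theorems follow from one product formula for the transition matrices. Truncation reduces the traces to a finite Markov chain, a first-order expansion yields the mean dynamics, and one quadratic identity identifies the limit sets. Consensus on the auxiliary variables changes the subspace on which the mean dynamics evolve, but requires no separate probabilistic argument.
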